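# OPTIMAL SLICING AND THE K-MEANS COST

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multivariate sliced independence test groups the observations by K-means clustering, which was introduced as a substitute for sorting. We ask whether it is statistically the right choice. We assume bounded covariates in $\mathbb R^p$, a continuous response, and a conditional distribution function that is Lipschitz in the covariates. The covariate distribution $P$ is otherwise arbitrary. Let $Q_P(H)$ be its K-means cost with $H$ centers. When $P$ is known, the smallest uniformly detectable value of the Dette–Siburg–Stoimenov measure lies between constant multiples of $\rho_n/p^2$ and $\rho_n$, where $\rho_n=\min_H\{Q_P(H)+(H-1)^{1/2}/n\}$. Both orders in $p$ occur. With clusters that minimize a penalized K-means cost, the sliced test is minimax, within a factor of order $p^2$, conditionally on every configuration of the covariates. It attains the order $\rho_n$ for all unknown $P$ on a given set if and only if the packing numbers of that set are $O(\delta^{-4})$. When this condition fails, no test does so. In one dimension, its worst-case separation is $O(n^{-4/5})$, whereas that of any test using only the ranks of the covariate is at least of order $n^{-3/4}$.

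**Key words and phrases:** Instance optimality, K-means, minimax testing, quantization, rank tests.

## 1. Introduction

Any test of independence based on slicing must decide which observations to compare. Zhang, Chen and Zhu (2022) sort a scalar covariate and cut the sample into slices of equal size. A vector cannot be sorted, so for several covariates they turn to K-means clustering. They prove null normality and, under a Lipschitz condition, consistency. Nothing in their analysis suggests that K-means is better than another clustering method. This raises three questions.

1. *Criterion:* Does the K-means cost have anything to do with the intrinsic difficulty of testing independence?
2. *Optimality:* Can the test based on K-means be improved for some distribution of the covariates?
3. *Sorting:* In one dimension, where both are available, is K-means better than sorting?

The measure estimated by slicing is due to Dette, Siburg and Stoimenov (2013) and Chatterjee (2021). The power of related tests is studied by Lin and Han (2023), Auddy, Deb and Nandy (2024), and Azadkia and Dette (2026). Han and Huang (2024) consider covariates on a manifold. Ngou et al. (2026) prove the efficiency of a blockwise estimator with a scalar covariate. None of these papers compares ways of clustering.

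Minimax rates for independence testing are known over classes of smooth densities (Berrett, Kontoyiannis and Samworth (2021); Albert et al. (2022); Kim, Balakrishnan and Wasserman (2022)). In regression, Guerre and Lavergne (2002) treat regular design densities, and Kpotufe (2011) studies estimation under doubling measures. Closest to our aim are the local rates of Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021), which are explicit functionals of a smooth null density in goodness-of-fit testing. Several of these works allow higher smoothness than we do. To our knowledge, however, no earlier result gives the rate for testing independence under each bounded covariate distribution, including singular and atomic ones.

Here, we answer the three questions for Lipschitz alternatives. The K-means cost curve determines the minimax separation for every bounded design distribution and every sample size. It does so within a factor of order $p^2$, and this order is exact. On any given bounded set of covariate values, if some test adapts to all design distributions, then so does the K-means sliced test. In one dimension, using only the ranks of the covariate loses a power of $n$ in the worst case.

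The main step converts the K-means cost of an arbitrary measure into a family of disjointly supported Lipschitz functions. It combines the radius function of Mettu and Plaxton (2003), whose relation to facility location cost was shown by Bădoiu et al. (2005), with random ball partitions in the style of Charikar et al. (1998). A link between optimal partitions of a measure and Kolmogorov widths is known at the level of exponents (Kesseböhmer and Niemann (2022)). We need a bound at each finite scale, with explicit dependence on $p$.

Section 2 describes the procedure. Section 3 characterizes the minimax separation, and Section 4 treats unknown design distributions. Section 5 gives examples, and Section 6 concludes. Complete proofs are in the Supplementary Material below.

## 2. The K-Means Slicing Procedure

### 2.1. A brief review

Let $\Omega\subset\mathbb R^p$ be the closed ball of diameter one centered at the origin. The covariate $X$ has distribution $P$ on $\Omega$, and $s(t;x)=\mathrm{pr}(Y\ge t\mid X=x)$. We assume two conditions throughout.

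(C1) For each $x\in\Omega$, the function $t\mapsto s(t;x)$ is continuous.

(C2) For all $t\in\mathbb R$ and $x,x'\in\Omega$, $|s(t;x)-s(t;x')|\le L\|x-x'\|$.

The second is Condition (C4) of Zhang, Chen and Zhu (2022). With $\mu$ denoting the marginal law of $Y$, the dependence measure is
$$
\mathcal S(P,s)=6\int \mathrm{var}_P\{s(t;X)\}\,d\mu(t)\in[0,1].
$$

Suppose there are $n\ge2$ observations $(x_i,Y_i)$, and let $R_i$ be the rank of $Y_i$. A partition $\mathcal J=\{J_1,\dots,J_H\}$ of $\{1,\dots,n\}$ is *admissible* if each size $n_h=|J_h|$ is at least two. The slicing estimate, with the responses used as thresholds, is
$$
\widehat{\mathcal S}=1-\frac{6}{n(n+1)}\sum_{h=1}^H\frac1{n_h-1}\sum_{i<j,\ i,j\in J_h}|R_i-R_j| .
$$

Fix $\alpha\in(0,1/2)$. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend at most on $\alpha$ and $L$. In particular, they do not depend on $n$, $p$, or $P$.

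### 2.2. Choosing the slices

Let $\bar x_h$ be the centroid of the $h$th cluster, and define
$$
W(\mathcal J)=\sum_{h}\sum_{i\in J_h}\|x_i-\bar x_h\|^2,\qquad \Lambda(\mathcal J)=W(\mathcal J)+(H-1)^{1/2}.
$$
Let $\Lambda_n$ be the minimum of $\Lambda$ over all admissible partitions. The *K-means sliced test* $\widehat\phi_n$ takes a minimizing partition, with ties broken by a fixed rule, and rejects independence if
$$
(n+1)\widehat{\mathcal S}>8\{(H-1)/\alpha\}^{1/2}. \tag{2.1}
$$
It requires neither $L$ nor $P$, and it selects $H$ from the covariates alone.

The critical value in (2.1) is conservative. The exact permutation critical value is no larger, so all our guarantees hold for the permutation test as well.

### 2.3. Minimax separation

A test $\phi$ has *level $\alpha$ at $P$* if $E\phi\le\alpha$ whenever $X\sim P$ and $s(t;x)$ does not depend on $x$. Its *separation* is the strongest dependence that it can miss:
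$$
\varepsilon(\phi;P)=\sup\{\mathcal S(P,s): s\text{ satisfies (C1)–(C2) and } E\phi<1-\alpha\}.
$$
Let $\varepsilon_n^*(P)$ be the infimum of $\varepsilon(\phi;P)$ over tests of level $\alpha$ at $P$, based on $n$ independent observations. These tests may depend on $P$ and $L$.

For a fixed design $\mathbf x=(x_1,\dots,x_n)$, the $Y_i$ are independent with survival functions $s(\cdot;x_i)$. We define $\varepsilon(\phi;\mathbf x)$ and $\varepsilon^*(\mathbf x)$ in the same way, using $\mathcal S(P_n,s)$, where $P_n$ is the empirical distribution of the design.

## 3. The Difficulty of Testing Independence

Define the population K-means cost and its penalized minimum by
$$
Q_P(H)=\min_{|Z|\le H}\int \mathrm{dist}(x,Z)^2\,dP(x),\qquad
\rho_n(P)=\min_{H\ge1}\Big\{Q_P(H)+\frac{(H-1)^{1/2}}{n}\Big\}.
$$

**Theorem 1.** *Assume (C1)–(C2).*

*(i) For every $p\ge1$, $n\ge2$, and distribution $P$ on $\Omega$,*
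$$
c\,p^{-2}\rho_n(P)\le\varepsilon_n^*(P)\le C\rho_n(P).
$$

*(ii) Both orders in $p$ are attained. If $P$ is supported on a line, then $\varepsilon^*_n(P)\ge c\rho_n(P)$. If $P$ is uniform on the cube inscribed in $\Omega$, then $\varepsilon_n^*(P)\le Cp^{-2}\rho_n(P)$ for all $n\ge n_0(p)$.*

The upper bound reflects a familiar balance between bias and variance. The lower bound is the main point. In a fixed dimension, no feature of $P$ can be exploited to improve on its K-means curve by more than a constant factor.

We next condition on the covariates. Let $\delta_i=\min_{j\ne i}\|x_i-x_j\|$ and $\Delta=\sum_i\delta_i^2$.

**Theorem 2.** *Assume (C1)–(C2). For every $p\ge1$, $n\ge2$, and $x_1,\dots,x_n\in\Omega$, the test $\widehat\phi_n$ has level $\alpha$, and*
$$
c\,p^{-2}\Lambda_n/n\le\varepsilon^*(\mathbf x)\le\varepsilon(\widehat\phi_n;\mathbf x)\le C\Lambda_n/n .
$$
*Moreover, $\max\{n\rho_n(P_n),\Delta/4\}\le\Lambda_n\le3n\rho_n(P_n)+2\Delta$.*

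Thus the clustering step also computes the detection limit, before any response is observed. Theorem 2 further justifies the exclusion of singleton clusters. This exclusion is responsible for the term $\Delta$, and under a fixed design no test can avoid that term.

## 4. An Extension to Unknown Design Distributions

Suppose now that $P$ is only known to be supported on a nonempty compact set $\mathcal X\subset\Omega$. Let $N(\delta)$ be the largest number of points of $\mathcal X$ with pairwise distances at least $\delta$. A sequence of tests $\phi_n$ *adapts on $\mathcal X$* if each $\phi_n$ has level $\alpha$ at every $P$ on $\mathcal X$, and there is a finite $K$ such that
$$
\varepsilon(\phi_n;P)\le K\varepsilon_n^*(P)\quad\text{for all } n\ge2\text{ and all }P\text{ on }\mathcal X .
$$

**Theorem 3.** *Assume (C1)–(C2). The following statements are equivalent.*

*(a) There is a finite $B$ such that $N(\delta)\le B\delta^{-4}$ for all $0<\delta\le1$.*

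*(b) The K-means sliced test adapts on $\mathcal X$.*

*(c) Some sequence of tests adapts on $\mathcal X$.*

*Under (a), $\varepsilon(\widehat\phi_n;P)\le CB^{1/2}\rho_n(P)$ for all $n\ge2$ and all $P$ on $\mathcal X$.*

By comparing volumes, (a) holds for $\mathcal X=\Omega$ if and only if $p\le4$, in which case one may take $B=16$. In any ambient dimension, it holds for compact submanifolds of dimension at most four. To prove that (a) is necessary, we hide the signal among heavy atoms, a device from discrete distribution testing (Valiant (2011); Diakonikolas and Kane (2016)).

Finally, we compare K-means with sorting.

**Theorem 4.** *Let $p=1$ and assume (C1)–(C2).*

*(i) For every $P$ on $\Omega$, $\varepsilon(\widehat\phi_n;P)\le Cn^{-4/5}$.*

*(ii) Let $\phi$ be a test that depends on the covariates only through their ranks and has level $\alpha$ at atomless $P$. If $n\ge C$, there is an atomless $P$ on $\Omega$, depending on $\phi$ and $n$, such that $\varepsilon(\phi;P)\ge cn^{-3/4}$.*

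Part (ii) covers the univariate sliced test for every slice size, and any combination of slice sizes. It also covers the tests of Chatterjee (2021) and Lin and Han (2023). The multivariate procedure of Zhang, Chen and Zhu (2022), with our choice of clusters, therefore has a better worst-case rate than their univariate procedure, even for a single covariate.

## 5. Examples

If $Q_P(H)\asymp H^{-2/d}$, Theorem 1 gives $\varepsilon_n^*(P)\asymp n^{-4/(d+4)}$. In this section, implied constants may depend on $P$.

**Example 1.** Suppose $P$ has a nonzero absolutely continuous part. By Zador's theorem, $H^{2/p}Q_P(H)$ has a finite positive limit (Graf and Luschgy (2000, Thm. 6.2)). The rate is therefore $n^{-4/(p+4)}$. No smoothness of the density, and no upper or lower bound on it, is needed.

**Example 2.** Let $P$ be the self-similar measure on the middle-thirds Cantor set with weights $q$ and $1-q$, where $0<q<1$. Then $Q_P(H)\asymp H^{-2/d}$ (Graf and Luschgy (2000, Sec. 14)), where
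$$
(q/9)^{d/(d+2)}+\{(1-q)/9\}^{d/(d+2)}=1 .
$$
The exponent of the testing rate varies with $q$, although the support does not.

**Example 3.** Let $P$ put mass $2^{-k}$ at $2^{-k}$, for $k\ge1$. Centers at zero and at the first $H-1$ atoms have cost $O(8^{-H})$. Conversely, two of the first $H+1$ atoms must share a center. Hence $Q_P(H)\asymp8^{-H}$, and the rate is $(\log n)^{1/2}/n$.

By Theorem 3, the same test $\widehat\phi_n$ attains all these rates, provided $p\le4$ in Example 1.

## 6. Conclusion

For bounded covariates and Lipschitz alternatives, the K-means cost measures the difficulty of testing independence, within a factor whose exact order is $p^2$. The sliced test built on it adapts to the design distribution whenever adaptation is possible.

Exact minimization is unnecessary. It suffices to compute constant-factor K-means solutions for $H=1,2,4,\dots$, repair them as in Lemma 1 below, and keep the one with the smallest $\Lambda$. For fixed $p$, randomized near-linear time algorithms for such solutions are available (Cohen-Addad, Feldmann and Saulpic (2021)). We do not prove optimality for Lloyd's iteration from a random start. Proposition 1 below does give a computable power guarantee for any admissible partition that it returns. Sharp rates for unbounded covariates and for higher smoothness are not treated here.

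## Supplementary Material

Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. We repeatedly use the consequence of (C2) that
$$
\mathcal S(P,s)\le6L^2Q_P(1). \tag{S.1}
$$

### S.1. The power of a given partition

**Proposition 1.** *Fix the design and any admissible partition $\mathcal J$, and put $D=n\mathcal S(P_n,s)$. The test (2.1) has level $\alpha$. Its power is at least $1-\alpha/2$ whenever $D>C_1\Lambda(\mathcal J)$.*

*Proof.* If $H=1$, then $\widehat{\mathcal S}=0$, and (S.1) rules out $D>C_1\Lambda$ once $C_1\ge6L^2$. Suppose $H\ge2$.

Let $g_{ij}=1/(n_h-1)$ if $i\ne j$ both belong to $J_h$, and let $g_{ij}=0$ otherwise. Put $a_{ij}=g_{ij}-1/(n-1)$ for $i\ne j$, and $a_{ii}=0$. The matrix $G=(g_{ij})$ is symmetric and stochastic, and $A=(a_{ij})$ has zero row sums. For $f$ orthogonal to the constant vector, $Af=Gf+f/(n-1)$. Consequently,
$$
\|Af\|\le2\|f\|,\qquad f^{\rm T}Af\ge\|f\|^2-\sum_{i<j}g_{ij}(f_i-f_j)^2 .
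$$
Direct calculation gives
$$
\|A\|_F^2=\sum_h\frac{n_h}{n_h-1}-\frac n{n-1}\le3(H-1),\qquad
\sum_{i<j}g_{ij}\|x_i-x_j\|^2\le2W. \tag{S.2}
$$

Let $u(t)$ be the vector with entries $u_i(t)=1(Y_i\ge t)$. We have $|R_i-R_j|=\sum_k\{u_i(Y_k)-u_j(Y_k)\}^2$. Also, there are almost surely no ties, so $\sum_{i<j}|R_i-R_j|=n(n^2-1)/6$. Therefore
$$
(n+1)\widehat{\mathcal S}=-\frac6n\sum_{i<j}a_{ij}|R_i-R_j|=\frac6n\sum_{k=1}^n u(Y_k)^{\rm T}A\,u(Y_k).
$$

Let $f(t)$ be the vector $\{s(t;x_i)\}_{i\le n}$, centered at its average. The $k$th summand equals $f(Y_k)^{\rm T}Af(Y_k)+\zeta_k$, where
$$
\zeta_k=2f(Y_k)^{\rm T}A\eta+\eta^{\rm T}A\eta,\qquad \eta_i=u_i(Y_k)-s(Y_k;x_i).
$$
By (C2) and (S.2), $f(t)^{\rm T}Af(t)\ge\|f(t)\|^2-2L^2W$ for every $t$.

Given $Y_k$, the coordinate $\eta_k\in[0,1]$ is fixed. The other coordinates are independent and centered, with variances at most $1/4$. All cross terms thus have conditional mean zero, and
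$$
E\{(f(Y_k)^{\rm T}A\eta)^2\mid Y_k\}\le4\|f(Y_k)\|^2,\qquad
E\{(\eta^{\rm T}A\eta)^2\mid Y_k\}\le\|A\|_F^2/2 .
$$

Under $P_n$, the measure $\mu$ is the average of the laws of the $Y_k$. Hence $(6/n)\sum_k\|f(Y_k)\|^2$ has mean $D$. Its terms are independent and lie in $[0,3/2]$, so its variance is at most $3D/2$. By the inequalities of Minkowski and Jensen,
$$
\Big\|\frac6n\sum_k\zeta_k\Big\|_2\le24(D/6)^{1/2}+6\{3(H-1)/2\}^{1/2}.
$$
Combining these bounds, we obtain
$$
(n+1)\widehat{\mathcal S}\ge D-12L^2W+\zeta,\qquad \|\zeta\|_2\le12D^{1/2}+8(H-1)^{1/2}.
$$

Under the null hypothesis, $f=0$, so $\|(n+1)\widehat{\mathcal S}\|_2\le8(H-1)^{1/2}$. This proves the level. Now suppose $D>C_1\Lambda$, and note that $\Lambda\ge1$. For large $C_1$, the sum of $12L^2W$ and the critical value is less than $D/2$. The probability of acceptance is then at most $4\|\zeta\|_2^2/D^2\le\alpha/2$. ∎

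### S.2. Removing singleton clusters

Let $\Delta_H$ be the sum of the $\min(H,n)$ largest values of $\delta_i^2$.

**Lemma 1.** *For each $H$, some admissible partition with at most $H$ clusters has $W\le3nQ_{P_n}(H)+2\Delta_H$. Every admissible partition has $W\ge\Delta/4$.*

*Proof.* Start from an optimal partition into at most $H$ clusters, of cost $W_0=nQ_{P_n}(H)$. Let $\mathcal I$ be the set of its singleton points. Join each point of $\mathcal I$ to a nearest neighbor, and retain a minimal subset of these edges that touches every point of $\mathcal I$. The squared lengths of the retained edges sum to at most $\Delta_H$.

By minimality, each edge has an endpoint in $\mathcal I$ that lies on no other edge. The components are therefore stars with leaves in $\mathcal I$. We treat each star as follows.

- If its hub is in $\mathcal I$, make the whole star a cluster.
- If its hub is not in $\mathcal I$ and it has several leaves, make the leaves a cluster.
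- Otherwise, add its single leaf to the cluster containing the hub.

In the first two cases, measuring distances from the hub bounds the cost by the sum of the squared edge lengths. In the third, measure distances from the old centroid. The added cost is at most twice the squared edge length plus twice the contribution of the hub to $W_0$. Each point is a hub at most once, and the number of clusters does not increase. This proves the first claim.

The second follows from $\delta_i^2\le\sum_jg_{ij}\|x_i-x_j\|^2$ and (S.2). ∎

### S.3. From the K-means cost to Lipschitz functions

We call nonnegative 1-Lipschitz functions $\psi_j$ *disjoint bumps* if the sets $\{\psi_j>0\}$ are disjoint. We write $v_j=\int\psi_j^2\,dP$.

**Lemma 2.** *For every $P$ on $\Omega$ and every $\lambda>0$, there are finitely many disjoint bumps, bounded on $\Omega$ by $(1+\lambda^{1/2})/2$, such that*
$$
\max_jv_j\le\lambda,\qquad \sum_jv_j\ge\frac{c_0}{p^2}\min_{m\ge1}\{Q_P(m)+\lambda m\},\qquad c_0=\frac1{7000}.
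$$

*Proof.* For $x\in\mathbb R^p$, let $r(x)$ be the unique solution of
$$
\int\{r(x)-\|x-y\|\}_+^2\,dP(y)=\lambda .
$$
The triangle inequality shows that $r$ is 1-Lipschitz. Moreover, $r\ge\lambda^{1/2}$ everywhere, and $r\le1+\lambda^{1/2}$ on $\Omega$.

*Step 1: The radius controls the cost.* Choose points $z_1,z_2,\dots$ successively. At each step, minimize $r$ over those $x\in\Omega$ that satisfy $\|x-z_j\|\ge r(x)+r(z_j)$ for all earlier $z_j$. The chosen points are $2\lambda^{1/2}$-separated, so the process ends after some number $m$ of steps.

For $x\in\Omega$, take the first $j$ with $\|x-z_j\|<r(x)+r(z_j)$. Then $x$ was eligible at step $j$, so $r(z_j)\le r(x)$. It follows that $Q_P(m)\le4\int r^2dP$. The open balls with centers $z_j$ and radii $r(z_j)$ are disjoint, and $r(y)\ge r(z_j)-\|y-z_j\|$. Summing the equations that define the $r(z_j)$ gives $m\lambda\le\int r^2dP$. Hence
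$$
Q_P(m)+\lambda m\le5\int r^2\,dP. \tag{S.3}
$$

*Step 2: Random bumps.* Draw $w_1,w_2,\dots$ independently and uniformly from the ball of radius $3+2\lambda^{1/2}$ about the origin. Let $B_k$ be the open ball with center $w_k$ and radius $r(w_k)/2$. Define
$$
U_k=B_k\setminus\bigcup_{l<k}\overline{B_l},\qquad \psi_k(x)=\mathrm{dist}(x,\mathbb R^p\setminus U_k).
$$
These are disjoint bumps, and $\psi_k(x)\le\{r(w_k)/2-\|x-w_k\|\}_+$. This inequality implies both $v_k\le\lambda$ and $\psi_k(x)\le r(x)/2$.

Fix $x\in\Omega$. Put $t=r(x)/(16p)$ and $h(w)=\|w-x\|-r(w)/2$. Let $k$ be the first index with $h(w_k)\le t$. All earlier balls are at distance more than $t$ from $x$. If also $h(w_k)\le-t$, then $\psi_k(x)\ge t$.

Along any ray from $x$, the function $h$ starts at $-r(x)/2$ and increases at a rate between $1/2$ and $3/2$. Let $b_-$ and $b_+$ be the distances at which it reaches $-t$ and $t$. Then
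$$
b_-\ge\tfrac23\{r(x)/2-t\}\ge r(x)/4,\qquad b_+\le b_-+4t\le(1+1/p)b_- .
$$
In addition, $b_+\le2r(x)$, so $\{h\le t\}$ lies inside the sampling ball. Integrating in polar coordinates yields
$$
\mathrm{pr}\{h(w_k)\le-t\}=\frac{\mathrm{vol}\{h\le-t\}}{\mathrm{vol}\{h\le t\}}\ge(1+1/p)^{-p}\ge e^{-1}.
$$
Thus $E\sum_kv_k\ge(256ep^2)^{-1}\int r^2dP$. Some realization has a finite subfamily that attains half of this bound. Now apply (S.3), noting that $2560e<7000$. ∎

### S.4. Lower bounds

We use the mixture method (Ingster and Suslina (2003)). Put
$$
\gamma=(1-2\alpha)/3,\qquad a=\min\big[L,\{\log(1+\gamma^2)\}^{1/2}\big].
$$
Suppose a mixture of alternatives is within total variation distance $\gamma$ of the null, and that $\mathcal S\ge\varepsilon$ with prior probability at least $1-\gamma$. Then every level $\alpha$ test has separation at least $\varepsilon$. Otherwise its rejection probability under the mixture would be both at least $1-\alpha-\gamma$ and at most $\alpha+\gamma$.

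For a 2-Lipschitz function $f:\Omega\to[-1,1]$, let $Y$ have conditional density
$$
1+af(x)\,\mathrm{sign}(y-1/2),\qquad 0\le y\le1. \tag{S.4}
$$
On $[0,1]$, we have $s(t;x)=1-t+af(x)\min(t,1-t)$, so (C1)–(C2) hold. By symmetry about $1/2$, $\int\min(t,1-t)^2d\mu(t)=1/12$. Therefore $\mathcal S=a^2\mathrm{var}_P(f)/2$.

Let $f$ be random, with independent copy $f'$. The chi-squared divergence of the resulting mixture from the null $f=0$ satisfies
$$
1+\chi^2\le E\exp\Big(na^2\int ff'\,dP\Big). \tag{S.5}
$$
Indeed, under a random design, the left side is $E(1+a^2\int ff'dP)^n$. Under a fixed design, it is $E\prod_i\{1+a^2f(x_i)f'(x_i)\}$, and (S.5) holds with $P=P_n$. By the choice of $a$, a bound of $\exp(a^2)$ in (S.5) makes the total variation distance at most $\gamma$.

Given disjoint bumps and independent random signs $\sigma_j$, the function $f=\sum_j\sigma_j\psi_j$ is 2-Lipschitz. Put $V=\sum_jv_j=\int f^2dP$. By the Cauchy–Schwarz inequality, $E(\int f\,dP)^2\le\sum_jv_jP(\psi_j>0)\le\max_jv_j$. Together with (S.5), this gives
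$$
\mathrm{pr}\{\mathrm{var}_P(f)<V/2\}\le\frac{2\max_jv_j}V,\qquad
1+\chi^2\le\exp\Big(\frac{n^2a^4}2\sum_jv_j^2\Big). \tag{S.6}
$$

**Proposition 2.** *We have $\varepsilon_n^*(P)\ge cp^{-2}\rho_n(P)$ and $\varepsilon^*(\mathbf x)\ge cp^{-2}\{\rho_n(P_n)+\Delta/n\}$.*

*Proof.* We first treat both designs together, taking $P=P_n$ in the fixed case. We may assume that $\rho=\rho_n(P)>0$. Note that $\rho\le Q_P(1)\le1/4$. Set
$$
\lambda=\frac1{2n^2\rho},\qquad V_0=\frac{c_0\rho}{2p^2}.
$$
Since $m^{1/2}/n\le\rho/2+\lambda m$, we have $Q_P(m)+\lambda m\ge\rho/2$ for all $m$.

Suppose $\lambda\le\gamma V_0/2$. The bumps of Lemma 2 are then bounded by one, and a subfamily has $V_0\le V\le2V_0$. For this subfamily, $\sum_jv_j^2\le2\lambda V_0\le n^{-2}$ and $2\max_jv_j/V\le\gamma$. By (S.6), the separation is at least $a^2V_0/4$.

Suppose instead that $\lambda>\gamma V_0/2$. Then $\rho\le Cp/n$. Some coordinate of $X$ has variance at least $Q_P(1)/p\ge\rho/p$. Let $f$ be that coordinate, centered and scaled down to have variance $v=\min(\rho/p,1/n)\ge c\rho/p$. By (S.5) applied to this single function, the separation is at least $a^2v/2$.

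It remains to obtain the term $\Delta/n$ under a fixed design. Use the disjoint bumps $\psi_i(x)=(\delta_i/2-\|x-x_i\|)_+$. Then $f(x_i)=\sigma_i\delta_i/2$, so the mixture equals the null exactly. Here $V=\Delta/(4n)$ and $\max_iv_i\le1/(4n)$. If $\Delta\ge2/\gamma$, the first bound in (S.6) gives $\varepsilon^*(\mathbf x)\ge a^2\Delta/(16n)$.

If $\Delta<2/\gamma$, then $\Delta\le(2/\gamma)(H-1)^{1/2}$ for all $H\ge2$. Lemma 1 also gives $\Delta\le4nQ_{P_n}(1)$. Hence $\Delta\le Cn\rho_n(P_n)$, and the bound already proved suffices. ∎

### S.5. Proofs of Theorems 1 and 2

*Proof of Theorem 2.* The bounds on $\Lambda_n$ follow from its definition and Lemma 1. The remaining claims then follow from Propositions 1 and 2. ∎

For Theorem 1, we need a standard projection test.

**Lemma 3.** *Let $\Pi$ be the orthogonal projection onto a subspace of $L^2(P)$ of dimension at most $H$. Suppose $\int(u-\Pi u)^2dP\le b$ for every 1-Lipschitz $u$. Then $\varepsilon_n^*(P)\le C(b+H^{1/2}/n)$.*

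*Proof.* Since $\mathcal S\le1$, we may assume that $n\ge6$. Form $m=\lfloor n/3\rfloor$ independent blocks $(X_i,Y_i,Y_i',T_i)$, where $Y_i'$ and $T_i$ are the responses of two other observations. Let $K(x,x')$ be the kernel of $\Pi$, and define
$$
e_i(t)=1(Y_i\ge t)-1(Y_i'\ge t),\qquad
U=\frac1{m(m-1)}\sum_{i\ne j}K(X_i,X_j)e_i(T_i)e_j(T_i).
$$
Put $f_t(x)=s(t;x)-Es(t;X)$. Then
$$
\theta=EU=\iint(\Pi f_t)^2\,dP\,d\mu(t)\ge\mathcal S/6-L^2b .
$$
The conditional means of a summand given block $i$ and given block $j$ are, respectively,
$$
e_i(T_i)\,\Pi f_{T_i}(X_i)\qquad\text{and}\qquad\int e_j(t)\,\Pi f_t(X_j)\,d\mu(t).
$$
Each has second moment at most $\theta$. The summand itself has second moment at most $EK^2\le H$. Hoeffding's variance formula gives
$$
\mathrm{var}(U)\le\frac{4\theta}m+\frac{2H}{m(m-1)} .
$$
Under the null, $\theta=0$. By Chebyshev's inequality, the test that rejects when $U>[2H/\{\alpha m(m-1)\}]^{1/2}$ has level $\alpha$. Its power is at least $1-\alpha$ when $\theta\ge CH^{1/2}/n$. ∎

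*Proof of Theorem 1.* The lower bound in (i) is Proposition 2. For the upper bound, let $H$ attain $\rho_n(P)$. If $H=1$, use (S.1). Otherwise, apply Lemma 3 to the functions that are constant on the Voronoi cells of optimal centers, with $b=Q_P(H)$.

If $P$ is supported on a line, one-dimensional models extend to $\Omega$ by projection onto that line. The first claim in (ii) thus follows from (i) with $p=1$.

Now let $P$ be uniform on the inscribed cube, whose side is $\ell=p^{-1/2}$. Let $\omega_p$ be the volume of the unit ball. Expand a 1-Lipschitz function $u$ in the orthonormal cosine basis of the cube, indexed by $k\in\{0,1,\dots\}^p$. Its coefficients satisfy
$$
\sum_k\pi^2\ell^{-2}\|k\|^2\widehat u_k^{\,2}=\int\|\nabla u\|^2dP\le1 .
$$
Project onto the indices with $\|k\|\le\nu$. The squared error is at most $b=\ell^2/\nu^2$. If $\nu\ge p^{1/2}$, the dimension is at most
$$
2^{-p}\omega_p(\nu+p^{1/2})^p\le\omega_p\nu^p=:H_0 .
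$$
Choose $\nu$ so that $H_0^{1/2}/n=b$. For large $n$, we have $\nu\ge p^{1/2}$, and Lemma 3 gives $\varepsilon_n^*(P)\le Cb$.

If $H\ge1+p^4H_0$, then $(H-1)^{1/2}/n\ge p^2b$. Otherwise, $H\le2p^4H_0$. Any $H$ balls of radius $\ell(2H\omega_p)^{-1/p}$ cover mass at most $1/2$. Hence
$$
Q_P(H)\ge\tfrac12\ell^2(2H\omega_p)^{-2/p}\ge\tfrac12b\,(4p^4)^{-2/p}\omega_p^{-4/p}\ge cp^2b,
$$
where we used $\omega_p^{2/p}\le2\pi e/p$. Therefore $\rho_n(P)\ge cp^2b$, which proves (ii). ∎

### S.6. Proof of Theorem 3

*(a) implies (b).* Necessarily $B\ge1$. Let $\delta_{(k)}$ be the $k$th largest of the $\delta_i$. The corresponding $k$ design points are $\delta_{(k)}$-separated, so $\delta_{(k)}^2\le(B/k)^{1/2}$. Summing gives $\Delta_H\le2(BH)^{1/2}$.

Suppose $\mathcal S=\mathcal S(P,s)>C_2B^{1/2}\rho_n(P)$, where $C_2$ is large, and let $H$ attain $\rho_n(P)$. By (S.1), $H\ge2$. Thus $n\mathcal S>C_2$, and in particular $n\ge3$. Lemma 1 and the inequality $EQ_{P_n}(H)\le Q_P(H)$ yield
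$$
E\Lambda_n\le CB^{1/2}n\rho_n(P). \tag{S.7}
$$

Next, we compare $\mathcal S(P_n,s)$ with $\mathcal S$. Let $\mu_x$ be the law of $Y$ given $X=x$, and define
$$
h(x,x',x'')=\int\{s(t;x)-s(t;x')\}^2\,d\mu_{x''}(t)\in[0,1].
$$
Then $\mathcal S(P_n,s)=3n^{-3}\sum_{i,j,k}h(X_i,X_j,X_k)$. Let $U$ be the average of $h$ over triples of distinct indices. Discarding the other triples shows that $\mathcal S(P_n,s)\ge2U/3$. The U-statistic $U$ has mean $\mathcal S/3$ and variance at most $3Eh^2/n\le\mathcal S/n$. Hence
$$
\mathrm{pr}\{\mathcal S(P_n,s)<\mathcal S/9\}\le36/(n\mathcal S)\le\alpha/4 .
$$
By (S.7) and Markov's inequality, $C_1\Lambda_n<n\mathcal S/9$ with probability at least $1-\alpha/4$. Applying Proposition 1 conditionally on the design, we find that the power is at least $1-\alpha$. This proves the last assertion of the theorem, and Theorem 1 then gives (b).

*(b) implies (c).* This is immediate.

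*(c) implies (a).* Suppose $\phi_n$ adapts and (a) fails. There is a sequence $\delta\to0$ along which $M=N(\delta)$ satisfies $M\delta^4\to\infty$. Take $\delta$-separated points $z_1,\dots,z_M\in\mathcal X$. For a small constant $\kappa>0$, put
$$
n=\lfloor\kappa(M^2/\delta^4)^{1/3}\rfloor,\qquad q=n/M .
$$
Then $n\to\infty$ and $q\to0$.

Independently for each $j$, give $z_j$ weight one with probability $q$, and weight $q$ otherwise. Call these points heavy and light, respectively. Let $w$ be the total weight, and let $P$ be the normalized measure. In (S.4), take $f=0$ under the null. Under the alternative, take
$$
f(x)=\sum_{j\text{ light}}\sigma_j(\delta/2-\|x-z_j\|)_+ .
$$

The heavy and light points each have total weight $n\{1+o_p(1)\}$. Given the weights, $E(\int f\,dP)^2\le\delta^2q/w$. Consequently, $\mathcal S=(a^2\delta^2/16)\{1+o_p(1)\}$. Since $P$ has $M$ atoms, Theorem 1 gives $\varepsilon_n^*(P)\le CM^{1/2}/n$. Moreover,
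$$
\frac{\delta^2}{M^{1/2}/n}\sim\kappa(M\delta^4)^{1/6}\to\infty .
$$
By adaptation, the power of $\phi_n$, averaged over the prior, is at least $1-\alpha-o(1)$.

Draw a Poisson number of observations with mean $w$. Apply $\phi_n$ to the first $n$, and accept if fewer than $n$ are available. Because $w/n\to2$ in probability, the rejection probability is still at least $1-\alpha-o(1)$ under the alternative mixture. Under the null mixture, it is at most $\alpha$.

Under either mixture, the data at the $M$ points are independent and identically distributed, and the order of the sample is an independent shuffle. At one point, the null density of observing $k$ responses $y_1,\dots,y_k$ is at least $q/(e\,k!)$, by the contribution of the heavy case. The alternative density differs from it by
$$
(1-q)e^{-q}\frac{q^k}{k!}(l_k-1),\qquad l_k=E_\sigma\prod_{i\le k}\{1+\sigma b\,\mathrm{sign}(y_i-1/2)\},
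$$
where $b=a\delta/2$. By orthogonality,
$$
\int(l_k-1)^2\,dy=\sum_{j\ge2,\ j\text{ even}}\binom kj b^{2j}\le2^kb^4\,1(k\ge2).
$$
The chi-squared divergence at one point is therefore at most
$$
\frac{eb^4}q\sum_{k\ge2}\frac{(2q^2)^k}{k!}\le C\delta^4q^3 .
$$
For the whole sample, $1+\chi^2\le\exp(C\delta^4Mq^3)\le\exp(C\kappa^3)$. If $\kappa$ is small, the two mixtures are within total variation distance $\gamma$. This forces $1-\alpha-o(1)\le\alpha+\gamma$, a contradiction. ∎

### S.7. Proof of Theorem 4

When $p=1$, $Q_P(H)\le H^{-2}$ for every $P$ on $\Omega$. Part (i) follows from Theorem 3 by taking $H=\lceil n^{2/5}\rceil$ in the definition of $\rho_n(P)$.

For (ii), we adapt the sparse alternatives of Lepski and Spokoiny (1999). Divide $[0,1]$ into $M=\lceil n^{1/2}\rceil$ equal intervals, and put $b=n^{-1/4}/24$. On the $j$th interval, let $\tau_j$ move linearly through the values $0,b,0,-b,0$ at equally spaced knots. Set $\tau_j=0$ elsewhere. Then $\tau_j$ has integral zero, squared integral $b^2/(3M)$, and total variation $4b$.

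Let $h=\sum_j\xi_j\tau_j$, where the $\xi_j$ are independent. Each equals $1$ or $-1$ with probability $M^{-1/2}/2$ apiece, and is zero otherwise. Let $U$ be uniform on $[0,1]$, and generate $Y$ from (S.4) with $h(U)$ in place of $f(x)$. The bound (S.5) does not require the Lipschitz property. With $z=na^2b^2/(3M)\le a^2$, it gives
$$
1+\chi^2\le\{1+M^{-1}(\cosh z-1)\}^M\le\exp(a^2).
$$

For $n\ge C$, the number of nonzero $\xi_j$ lies between $M^{1/2}/2$ and $2M^{1/2}$ with probability at least $1-\gamma$. On this event, $h$ has total variation at most $1/2$, and
$$
\mathcal S\ge\frac{a^2b^2}{12M^{1/2}}\ge cn^{-3/4}.
$$
By the mixture argument of Section S.4, there is such an $h$ for which $\phi$, applied to the pairs $(U_i-1/2,Y_i)$, has power less than $1-\alpha$.

For this $h$, define
$$
\Gamma(u)=-1/2+u/2+\int_0^u|h'(v)|\,dv,\qquad X=\Gamma(U).
$$
The map $\Gamma$ is continuous and strictly increasing, with values in $\Omega$. Hence $X$ is atomless. The function $f=h\circ\Gamma^{-1}$, extended by zero, is 1-Lipschitz, so $(X,Y)$ satisfies (C1)–(C2). Passing from $U$ to $X$ changes neither $\mathcal S$ nor the ranks, and therefore leaves the power of $\phi$ unchanged. ∎
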